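\documentclass[preprint,authoryear,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\vep{\varepsilon}
\def\R{\mathbb{R}}
\def\bt{\bm{t}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{Sharp Asymptotic Bounds for Extrapolation from Finitely Many Noise Levels in Nonparametric Regression with Normal Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a covariate carries a normal error of variance $\sigma_u^2$, extrapolation methods estimate the regression function at a point from naive fits at that point, computed at added noise levels $\lambda_1,\ldots,\lambda_K$. We find the least worst-case bias of any extrapolation rule, linear or not. Suppose that the levels lie in a fixed bounded interval, that the regression function lies in a H\"older class of order $\beta>1$ and radius $L$, and that the covariate density is positive at the point, has smoothness $\alpha>\beta-1$ there, and has regular tails of order $\exp\{-(p+o(1))t^2/2\}$, $p\ge0$. As $K\to\infty$, the least bias is asymptotic to $C_\beta L(4P)^{-\beta/2}$, where $P=\sum_k[p+1/\{(1+\lambda_k)\sigma_u^2\}]$ and $C_\beta$ is explicit for integer $\beta$. For the simulation-free estimates of Song, Ayub and Shi, with bandwidth $n^{-a}$, $0<a<1/3$, and at most $c_0\log n$ well-separated levels, the same expression is the asymptotic minimax risk over all measurable rules. Hence a number of levels of order $\log n$ is necessary and sufficient for the rate $(\log n)^{-\beta/2}$. The threshold $\beta-1$ cannot be lowered: over perturbations of a normal density with smoothness $\alpha$, every rule has bias of order at least $K^{-(\alpha+1)/2}$, even for straight lines.
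\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Simulation extrapolation (SIMEX) corrects for measurement error by watching how an estimator deteriorates when more error is added. Suppose that $Z=X+U$ is recorded in place of $X$, with $U\sim N(0,\sigma_u^2)$. A naive estimator is computed at the error variances $(1+\lambda_k)\sigma_u^2$, $k=1,\ldots,K$, and the $K$ results are extrapolated to $\lambda=-1$. The method is due to \cite{cook1994}, and its parametric theory was developed by \cite{stefan1995} and \cite{carroll1996}. \cite{car1999} and \cite{stauden2004} applied it to local polynomial regression. \cite{song2021} removed the simulation step by taking a conditional expectation of the local linear criterion. They call the result the EX algorithm, and they derive the joint limit law of its $K$ estimates.

In these papers, consistency of the final estimator requires the extrapolant to have the correct form. \cite{song2021} point out that in nonparametric regression this form depends on the unknown regression function, so it is never available. This leaves a quantitative question. If the extrapolant may be any function of the $K$ estimates, how accurate can it be, and how does the answer depend on the levels? The usual minimax theory does not address this. \cite{fan1993} showed that the optimal rate under normal errors is $(\log n)^{-\beta/2}$ for classes of smoothness $\beta$, and \cite{delaigle2009} constructed design-adaptive local polynomial estimators, but both papers concern estimators that have the whole sample at their disposal.

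The closest results that we know lie outside statistics. \cite{devore2014} recover an initial temperature on a bounded interval from $K$ later readings of one sensor, at the optimal $L_2$ order; see also \cite{aceska2019}. Their data are linear and noiseless, and their sampling times grow geometrically. \cite{newman1974} determined the order of approximation by M\"untz polynomials in terms of a Blaschke product, and we borrow this device. Both results hold up to constant factors. In our problem the levels are bounded, the data are random, and their limits are ratios whose denominators involve the unknown covariate density.

We answer the question with the exact asymptotic constant, under the smoothness and tail conditions of Section~\ref{sec4}. The levels enter through a single number $P$, which for a normal covariate is the sum of the conditional precisions of $X$ given each of its $K$ contaminated versions. Roughly, the levels reveal the frequencies of the regression function below $2\sqrt P$ and none above. Theorem~\ref{thm1} states this for the asymptotic bias, and Theorem~\ref{thm2} for the risk of arbitrary functions of the EX estimates, with $K$ up to a multiple of $\log n$. Theorem~\ref{thm3} gives an example in which a rougher covariate density lowers the order of accuracy. All proofs are in the Appendix.

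\section{Motivating Examples}\label{sec2}

Throughout, the point of estimation is $x=0$, which can be arranged by a translation, and $\phi_s$ is the $N(0,s)$ density. If $X$ has density $f$ and the regression function is $g$, the EX estimate at level $\lambda$ converges to
\begin{equation}\label{Gamma}
 \Gamma_{f,g}(\lambda)=\frac{\int g(t)f(t)\phi_s(t)\,dt}{\int f(t)\phi_s(t)\,dt},
 \qquad s=(1+\lambda)\sigma_u^2;
\end{equation}
see equation (5.1) of \cite{song2021}, or Lemma~\ref{lem6} below. In this section let $X\sim N(0,1/p)$. Then $\Gamma_{f,g}(\lambda)=\int g\phi_v$ with $1/v=p+1/s$. Let $v_k$ be the value of $v$ at $\lambda_k$, and put $P=\sum_k1/v_k$. The two examples explain the form of the answer and are not used in the proofs.

\subsection{Polynomial regression functions}

The function $t^{2j}/(2j-1)!!$ has extrapolation function $v^j$. So some even polynomial $g$ of degree $2K$ has extrapolation function $\prod_k(1-v/v_k)$. The $K$ limits cannot distinguish $g$ from $-g$, although $g(0)=1$. Since $g''(0)=-2P$, this suggests an unavoidable bias of order $L/P$ when the curvature is of size $L$. It does not prove such a bound, because $g''$ is unbounded for $K\ge2$.

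\subsection{Oscillating regression functions}

The function $\cos(\xi t)$ has extrapolation function $e^{-v\xi^2/2}$, which is bounded in the half-plane $\re v>0$. The basic bounded analytic function vanishing at the $v_k$ is the Blaschke product
\[
 \prod_{k=1}^K\frac{v_k-v}{v_k+v}=\exp\{-2Pv+O(K|v|^3)\},\qquad v\to0 .
\]
Near $v=0$ it imitates the cosine of frequency $\xi=2\sqrt P$. Lemmas~\ref{lem2} and~\ref{lem4} show that this frequency is indeed the dividing line.

\section{Extrapolation Rules for the Local Linear Smoother}\label{sec3}

We observe $n$ independent copies of $(Y,Z)$, where
\[
 Y=g(X)+\vep,\qquad Z=X+U .
\]
Here $U\sim N(0,\sigma_u^2)$ is independent of $(X,\vep)$, $\sigma_u^2>0$ is known, $E(\vep|X)=0$, and $E(\vep^2|X)\le\tau^2$ for a fixed $\tau>0$. Let $Z_i(\lambda)=Z_i+\sqrt\lambda V_i$ with independent $V_i\sim N(0,\sigma_u^2)$. For a bandwidth $h$, put
\[
 \tilde S_j=\frac1n\sum_{i=1}^nE\big[Z_i(\lambda)^j\phi_{h^2}(Z_i(\lambda))\,\big|\,Z_i\big],\qquad
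 \tilde T_j=\frac1n\sum_{i=1}^nY_iE\big[Z_i(\lambda)^j\phi_{h^2}(Z_i(\lambda))\,\big|\,Z_i\big].
\]
The EX estimate of \cite{song2021} is
\begin{equation}\label{EX}
 \hat g_n(\lambda)=\frac{\tilde S_2\tilde T_0-\tilde S_1\tilde T_1}{\tilde S_2\tilde S_0-\tilde S_1^2}.
\end{equation}
By their equations (3.3) and (3.4), with $u=h^2+\lambda\sigma_u^2$,
\begin{equation}\label{Tsum}
 \tilde T_0=\frac1n\sum_{i=1}^nY_i\phi_u(Z_i),\qquad
 \tilde T_1=\frac{h^2}{nu}\sum_{i=1}^nY_iZ_i\phi_u(Z_i).
\end{equation}

Fix $\bar\lambda>0$. A \emph{grid} $\Lambda$ consists of levels $0\le\lambda_1<\cdots<\lambda_K\le\bar\lambda$, and we write $s_k=(1+\lambda_k)\sigma_u^2$. A grid is \emph{separated} if $\lambda_{k+1}-\lambda_k\ge c_1/K$ for all $k$, where $c_1\in(0,\bar\lambda]$ is fixed. Equally spaced grids from $0$ to $\bar\lambda$ are separated. An \emph{extrapolation rule} is any function $\cT:\R^K\to\R$. Fitting a quadratic, a polynomial or a rational trend and evaluating it at $-1$ are special cases.

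Given classes $\cF$ of densities and $\cG$ of regression functions, define
\begin{align*}
 \cB(\Lambda)&=\inf_{\cT}\ \sup_{f\in\cF,\,g\in\cG}
 \big|\cT(\Gamma_{f,g}(\lambda_1),\ldots,\Gamma_{f,g}(\lambda_K))-g(0)\big|,\\
 \cR_n(\Lambda)&=\inf_{\cT}\ \sup_{f\in\cF,\,g\in\cG}
 E\big|\cT(\hat g_n(\lambda_1),\ldots,\hat g_n(\lambda_K))-g(0)\big| .
\end{align*}
In $\cR_n$ the rule is Borel and may depend on $n$, and the supremum also runs over the admissible laws of $\vep$. The quantity $\cB(\Lambda)$ is the bias that remains when all sampling and simulation error has been removed.

\section{Asymptotic Theory of the Best Rule}\label{sec4}

For $\beta>0$ and $r=\lfloor\beta\rfloor$, let
\[
 [g]_\beta=\sup_{t\ne t'}\frac{|g^{(r)}(t)-g^{(r)}(t')|}{|t-t'|^{\beta-r}} .
\]
For integer $\beta$ this is the oscillation $\sup g^{(r)}-\inf g^{(r)}$. We use the following conditions.

\begin{itemize}
\item[] C1. $\beta>1$, $0<L\le M$, and $\cG$ is the set of all $g\in C^r(\R)$ with $[g]_\beta\le L$ and $|g^{(j)}(0)|\le M$ for $0\le j\le r$.
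\item[] C2. There are constants $\alpha>0$, $A>0$ and $p\ge0$ such that:
 \begin{itemize}
 \item[(a)] each $f\in\cF$ satisfies $f(0)\ge1/A$ and $|f(t)-\Pi_f(t)|\le A|t|^\alpha$ for $|t|\le1$, where $\Pi_f$ is a polynomial of degree at most $\alpha$ with coefficients bounded by $A$;
 \item[(b)] $\sup_{f\in\cF}\int f(t)e^{(p-\kappa)t^2/2}dt<\infty$ for every $\kappa>0$;
 \item[(c)] $\cF$ contains a positive density $f_0$ such that, for every $\kappa>0$, the function $e^{-(p+\kappa)t^2/2}/f_0(t)$ has bounded continuous derivatives of orders $0,\ldots,\lceil\beta\rceil$.
 \end{itemize}
\item[] C3. $h=n^{-a}$ for a fixed $a\in(0,1/3)$.
\end{itemize}

Condition C2 covers known and unknown designs. The class $\cF$ may consist of a single normal density, with $p=1/\mathrm{Var}(X)$, or of a single logistic or Student density, with $p=0$. It may also be the set of all densities satisfying (a), with $p=0$, if $A$ is large enough to admit the Cauchy density. Condition C3 includes the bandwidth $n^{-1/5}$ used by \cite{song2021}.

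Define the total precision of the grid by
\begin{equation}\label{P}
 P=\sum_{k=1}^K\left\{p+\frac1{(1+\lambda_k)\sigma_u^2}\right\}.
\end{equation}
Let $\mathcal S_\beta$ be the set of bounded real $\psi\in C^r(\R)$ with $[\psi]_\beta\le1$ whose distributional Fourier transform vanishes on $(-1,1)$, and put
\[
 C_\beta=\sup\{\psi(0):\psi\in\mathcal S_\beta\}.
\]
This is the best constant in an inequality of Bohr--Favard type. It is positive and finite. For integer $\beta=r$, a theorem of \cite{horm1954} gives
\begin{equation}\label{Cr}
 C_r=\frac{(2\pi)^r}{(r+1)!}\Big(\max_{[0,1]}\mathsf b_{r+1}-\min_{[0,1]}\mathsf b_{r+1}\Big),
 \qquad\text{in particular}\quad C_2=\frac{\pi^2}{9\sqrt3},
\end{equation}
where $\mathsf b_{r+1}$ is the Bernoulli polynomial; see Lemma~\ref{lem1}.

\begin{thm}\label{thm1}
Assume C1 and C2 with $\alpha>\beta-1$. As $K\to\infty$, uniformly over all grids,
\[
 \cB(\Lambda)=(1+o(1))\,C_\beta L\,(4P)^{-\beta/2}.
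\]
\end{thm}

The smoothness assumed by \cite{song2021} corresponds to $\alpha=\beta=2$. In that case, for a normal covariate, the theorem reads
\[
 \cB(\Lambda)\sim\frac{\pi^2L}{36\sqrt3}\left\{\sum_{k=1}^K\frac1{\mathrm{Var}(X\,|\,Z(\lambda_k))}\right\}^{-1}.
\]
The lower bound uses only the density $f_0$, so knowing the design does not help to first order. The formula also compares grids. Equal spacing on $[0,2]$ gives $P\sim K\{p+(\log3)/(2\sigma_u^2)\}$, while every grid has $P\le K(p+\sigma_u^{-2})$. For $p=0$ and $\beta=2$, the customary grid therefore loses the factor $2/\log 3\approx1.82$ in bias against levels that cluster at zero.

Theorem~\ref{thm1} alone does not bound the risk. Two models with the same limits might be told apart by the random fluctuations of the estimates, and a good rule might amplify those fluctuations too much. The next theorem excludes both possibilities.

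\begin{thm}\label{thm2}
Assume C1--C3 with $\alpha>\beta-1$. There is $c_0>0$ such that, as $K\to\infty$, uniformly over all grids and all $n$ with $K\le c_0\log n$,
\[
 \cR_n(\Lambda)\ge(1-o(1))\,C_\beta L\,(4P)^{-\beta/2}.
\]
This bound holds even if the rule may also use $Z_1,\ldots,Z_n$ and the sums \eqref{Tsum} at all $K$ levels. Uniformly over separated grids in the same range,
\[
 \cR_n(\Lambda)=(1+o(1))\,C_\beta L\,(4P)^{-\beta/2}.
\]
\end{thm}

In particular, the lower bound cannot be avoided by using the derivative estimates that the EX algorithm also produces.

\begin{cor}\label{cor}
Under the conditions of Theorem~\ref{thm2}, the following hold.
\begin{itemize}
\item[(i)] For every fixed grid, $\liminf_{n}\cR_n(\Lambda)>0$.
\item[(ii)] If $\Lambda_n$ has $o(\log n)$ levels, then $(\log n)^{\beta/2}\cR_n(\Lambda_n)\to\infty$.
\item[(iii)] If $\Lambda_n$ has $\lfloor c_0\log n\rfloor$ equally spaced levels from $0$ to $\bar\lambda$, then $\cR_n(\Lambda_n)\asymp(\log n)^{-\beta/2}$.
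\end{itemize}
\end{cor}

Thus extrapolation reaches the rate of \cite{fan1993} with no assumption on the form of the extrapolation function, and it needs a number of levels of order $\log n$ to do so.

\section{Extrapolation Function}\label{sec5}

The upper bounds are attained by the midpoint rule of optimal recovery theory \citep{mic1977}.

\medskip
\noindent\textbf{Midpoint rule with tolerance $\gamma\ge0$.} Given $y\in\R^K$:
\begin{enumerate}
\item[(1)] Collect all $(f,g)\in\cF\times\cG$ with $\max_k|\Gamma_{f,g}(\lambda_k)-y_k|<\gamma$. If $\gamma=0$, require instead that the maximum be zero.
\item[(2)] Return the average of the supremum and the infimum of $g(0)$ over this collection, or $0$ if it is empty.
\end{enumerate}

We use $\gamma=0$ in Theorem~\ref{thm1}, and $\gamma=e^{-A_0K}/2$ in Theorem~\ref{thm2}, with $A_0$ from Lemma~\ref{lem5}. For $\gamma>0$ the supremum and infimum are semicontinuous in $y$, so the rule is Borel.

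The condition $\alpha>\beta-1$ may look unnecessary, since without measurement error a local linear smoother reproduces straight lines under every design. The following example shows that no extrapolation function restores this property.

\begin{thm}\label{thm3}
Assume C1, and let $\alpha>0$ and $p>0$. Let $\cF$ consist of the densities $\phi_{1/p}(1+\zeta)$, where $\zeta$ is odd, $[\zeta]_\alpha\le1/2$, and $\|\zeta^{(j)}\|_\infty\le1/2$ for $0\le j\le\lfloor\alpha\rfloor$. For every grid with $K$ large, there are $f\in\cF$ and a positive number $\theta\asymp K^{-(\alpha+1)/2}$ such that the straight lines $g_\pm(t)=\pm M(\theta+t)$ satisfy
\[
 \Gamma_{f,g_+}(\lambda_k)=\Gamma_{f,g_-}(\lambda_k)=0,\qquad k=1,\ldots,K .
\]
Moreover, $\cB(\Lambda)\asymp K^{-\min(\beta,\alpha+1)/2}$ as $K\to\infty$, uniformly over all grids.
\end{thm}

With two derivatives of the covariate density, the worst-case bias therefore cannot be of smaller order than $K^{-3/2}$, however smooth $g$ is. Yet the intercepts of these lines can be estimated from the full sample at the root-$n$ rate, by the usual moment correction.

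\section{Discussion}\label{sec6}

The choice of extrapolant matters only down to a floor that the grid determines, and \eqref{P} locates this floor. The results concern rules that, like SIMEX and EX, work at one point $x$ at a time. A procedure that combines the curves from many points is not subject to our lower bounds.

Some questions remain open. We have not optimized $c_0$, and we do not describe the risk for larger $K$, where sampling error competes with the grid. Densities with lighter than normal tails do not satisfy C2(c). Theorem~\ref{thm3} is proved for the limits \eqref{Gamma} only. Finally, the midpoint rule requires the classes to be specified, and we make no claim about its computational cost.

\section{Appendix}

Constants $c,C>0$ may depend on the fixed parameters and on auxiliary quantities fixed in a proof. They do not depend on the grid, on $n$, or on $(f,g)$. We write $\hat\psi(\xi)=\int\psi(t)e^{-i\xi t}dt$. Let $\cW$ be the set of real even Schwartz functions $w$ such that $\hat w$ has compact support in $(-1,1)$ and equals $1$ near $0$. Such a kernel reproduces polynomials, so Taylor's formula gives
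\begin{equation}\label{taylor}
 \|\psi-w*\psi\|_\infty\le[\psi]_\beta\int|w(t)||t|^\beta dt .
\end{equation}

\begin{lem}\label{lem1}
For $\beta>1$ we have $0<C_\beta<\infty$. The supremum defining $C_\beta$ is unchanged if $\psi$ is required to be even with $\hat\psi\in C_c^\infty$. For integer $\beta$, \eqref{Cr} holds.
\end{lem}

\begin{proof}
If $\psi\in\mathcal S_\beta$ and $w\in\cW$, then $w*\psi=0$, so $C_\beta<\infty$ by \eqref{taylor}. A multiple of $\cos t$ shows that $C_\beta>0$.

Choose an even Schwartz function $\vartheta$ with $0\le\vartheta\le1=\vartheta(0)$ and $\hat\vartheta\in C_c^\infty$. Given $\psi\in\mathcal S_\beta$, take its even part and convolve it with a narrow probability density proportional to a dilate of $\vartheta$. This keeps $\psi$ in $\mathcal S_\beta$ and changes $\psi(0)$ arbitrarily little. Now $\psi$ has compact spectrum and bounded derivatives of all orders.

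Consider $\psi_\eta(t)=\vartheta(\eta t)\psi(t)$ as $\eta\to0$. It is a Schwartz function with compact spectrum in $\{|\xi|\ge1-O(\eta)\}$. The difference $\psi_\eta^{(r)}-\vartheta(\eta\,\cdot)\psi^{(r)}$ and its derivative are uniformly $O(\eta)$. If $\beta>r$, it follows that $[\psi_\eta]_\beta\le1+O(\eta^{\beta-r})$. If $\beta=r$, the closure of the range of $\psi^{(r)}$ is an interval containing $0$, because $\psi$ is bounded. Multiplication by $\vartheta(\eta t)$ maps this interval into itself, so $[\psi_\eta]_\beta\le1+O(\eta)$. A dilation and a normalization by factors tending to $1$ prove the second assertion.

For the last assertion, extend $\mathsf b_{r+1}$ from $[0,1]$ with period $1$, and for $0<\theta<1$ let
\[
 E_\theta(t)=\frac{(2\pi)^r}{(r+1)!}\Big\{\mathsf b_{r+1}\Big(\frac t{2\pi}-\theta\Big)-\mathsf b_{r+1}\Big(\frac t{2\pi}\Big)\Big\}.
\]
This function has period $2\pi$ and mean zero, and $E_\theta^{(r)}$ takes the two values $-\theta$ and $1-\theta$. The theorem of \cite{horm1954} states that a bounded real $\psi$ with no spectrum in $(-1,1)$ and $-\theta\le\psi^{(r)}\le1-\theta$ satisfies $\min E_\theta\le\psi\le\max E_\theta$. Every Schwartz function in $\mathcal S_r$ satisfies this hypothesis for some $\theta$. Conversely, mollifications of $E_\theta$ belong to $\mathcal S_r$. Hence $C_r=\sup_{\theta,t}E_\theta(t)$, which is \eqref{Cr}. The extreme values of $\mathsf b_3$ are $\pm\sqrt3/36$.
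\end{proof}

In Lemmas~\ref{lem2} and~\ref{lem4}, $v_1,\ldots,v_K$ are distinct points of a fixed interval $[v_-,v_+]\subset(0,\infty)$, and
\[
 Q=\sum_{k=1}^K\frac1{v_k}\asymp K,\qquad B(z)=\prod_{k=1}^K\frac{v_k-z}{v_k+z}.
\]
From $|v+z|^2-|v-z|^2=4v\re z$ and $\log(1+y)\le y$ we obtain, for $\re z\ge0$,
\begin{equation}\label{blaschke}
 \sum_k\frac{2v_k\re z}{|v_k+z|^2}\le\log\frac1{|B(z)|}\le\sum_k\frac{2v_k\re z}{|v_k-z|^2}.
\end{equation}
We first show that frequencies above $2\sqrt Q$ can be hidden by an exponentially small correction.

\begin{lem}\label{lem2}
Let $\psi$ be real and even, with $\hat\psi\in C_c^\infty$ vanishing on $(-1,1)$. Fix $\delta>0$ and put $\Omega^2=4(1+\delta)Q$. For $K$ large, there is a smooth real even function $\rho$ such that $\int\rho\phi_{v_k}=0$ for all $k$, and
\[
 \big\|\{\rho-\psi(\Omega\,\cdot)\}^{(j)}\big\|_\infty\le C(j)e^{-cK},\qquad j=0,1,\ldots .
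\]
\end{lem}

\begin{proof}
The entire function $G(z)=(2\pi)^{-1}\int\hat\psi(\xi)e^{-z\Omega^2\xi^2/2}d\xi$ satisfies $G(v)=\int\psi(\Omega t)\phi_v(t)dt$ for $v>0$, and $|G(z)|\le Ce^{-2(1+\delta)Q\re z}$ for $\re z\ge0$.

Define $\eta\in(0,v_-)$ by $(1-\eta/v_-)^{-2}=1+\delta/2$. Let $\mathcal C$ be the boundary of the rectangle $\eta\le\re z\le2v_+$, $|\mathrm{Im}\,z|\le v_+$. On $\mathcal C$ we have $|v_k-z|^2\ge v_k^2/(1+\delta/2)$. Thus \eqref{blaschke} gives $|1/B(z)|\le e^{(2+\delta)Q\re z}$, and so $|G/B|\le Ce^{-\delta\eta Q}$ on $\mathcal C$.

The rational function
\[
 I(s)=\sum_{k}\frac{G(v_k)B(s)}{B'(v_k)(s-v_k)}
\]
equals $G$ at each $v_k$. It vanishes at infinity, and its only possible poles are simple ones at the points $-v_k$. Hence $I(s)=\int_0^\infty b(u)e^{-su}du$ for $\re s>-v_-$, where $b$ is a real linear combination of the functions $e^{-v_ku}$. For $s$ outside $\mathcal C$, the residue theorem gives
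\[
 I(s)=\frac{B(s)}{2\pi i}\oint_{\mathcal C}\frac{G(z)\,dz}{B(z)(s-z)} .
\]
On the line $\re s=-1/K$ we have $|B(s)|=1/|B(-s)|\le C$ by \eqref{blaschke}. Therefore $|I(s)|\le Ce^{-\delta\eta Q}/(1+|s|)$ on this line. By Plancherel's theorem $\int_0^\infty b(u)^2e^{2u/K}du\le Ce^{-2\delta\eta Q}$, and by the Cauchy--Schwarz inequality,
\[
 \int_0^\infty(2u)^{j/2}|b(u)|du\le C(j)K^{(j+1)/2}e^{-\delta\eta Q}.
\]
Now put $\rho(t)=\psi(\Omega t)-\int_0^\infty b(u)\cos(\sqrt{2u}\,t)du$. The last display gives the derivative bounds. Since $\int\cos(\sqrt{2u}\,t)\phi_v(t)dt=e^{-uv}$, we have $\int\rho\phi_{v_k}=G(v_k)-I(v_k)=0$.
\end{proof}

\begin{lem}\label{lem3}
Assume C1 and C2(c), and fix $\delta'\in(0,1)$. For $K$ large, every grid and every $h\in[0,1]$, there is $g_*\in\cG$ such that $g_*f_0$ is even, $\int g_*f_0\phi_{s_k+h^2}=0$ for all $k$, and
\[
 g_*(0)\ge(1-\delta')C_\beta L(4P)^{-\beta/2},\qquad \|g_*\|_\infty\le CK^{-\beta/2}.
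\]
\end{lem}

\begin{proof}
Fix small $\delta,\kappa>0$. By Lemma~\ref{lem1}, choose an even $\psi\in\mathcal S_\beta$ with $\hat\psi\in C_c^\infty$ and $\psi(0)\ge(1-\delta)C_\beta$. Apply Lemma~\ref{lem2} with $1/v_k=1/(s_k+h^2)+p+\kappa$, so that $Q\le P+K\kappa$. Define
\[
 q(t)=\frac{f_0(0)e^{-(p+\kappa)t^2/2}}{f_0(t)},\qquad
 g_*(t)=(1-\delta)L\Omega^{-\beta}\rho(t)q(t).
\]
Then $g_*f_0$ is even, and $g_*f_0\phi_{s_k+h^2}$ is a constant multiple of $\rho\phi_{v_k}$, so its integral vanishes.

Let $\Psi(y)=\rho(y/\Omega)q(y/\Omega)$. We have $q(0)=1$, the derivatives of $q$ up to order $\lceil\beta\rceil$ are bounded, and $\psi$ is a Schwartz function. By Leibniz's rule, $\Psi-\psi$ and its derivatives up to order $\lceil\beta\rceil$ are uniformly $O(1/\Omega)$. Consequently
\[
 [g_*]_\beta=(1-\delta)L[\Psi]_\beta\le(1-\delta)L\{1+O(1/\Omega)\}\le L
\]
for $K$ large, and $\|g_*^{(j)}\|_\infty=O(\Omega^{j-\beta})\to0$ for $j<\beta$. If $\beta=r$, then $0$ is in the closure of the range of $g_*^{(r)}$, because $g_*$ is bounded, and so $|g_*^{(r)}(0)|\le L\le M$. Hence $g_*\in\cG$. Finally,
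\[
 g_*(0)\ge(1-o(1))(1-\delta)^2C_\beta L\{4(1+\delta)(P+K\kappa)\}^{-\beta/2}.
\]
Since $K\le(1+\bar\lambda)\sigma_u^2P$, it suffices to take $\delta$ and $\kappa$ small enough.
\end{proof}

The next lemma shows that frequencies below $2\sqrt Q$ cannot be hidden. It is stated in the plane, because cross-multiplying two ratios of the form \eqref{Gamma} produces a double integral. For $w\in\cW$, define $W$ on $\R^2$ by $\hat W(\bm\xi)=\hat w(|\bm\xi|)$, and put $W_\Omega(\bt)=\Omega^2W(\Omega\bt)$. Then $W$ is a Schwartz function, both of its marginals equal $w$, and $\int W\Pi=\Pi(\bm0)$ for every polynomial $\Pi$.

\begin{lem}\label{lem4}
Let $F\in L_1(\R^2)$, and put $H(s)=\int F(\bt)e^{-|\bt|^2/(2s)}d\bt$ for $\re s>0$. Suppose that $|H(s)|\le C(|B(s)|+e^{-K})$ in this half-plane. Let $\Omega=2\sqrt Q$. Then $\int FW_\Omega=O(K^{-N})$ for every fixed $w\in\cW$ and $N>0$.
\end{lem}

\begin{proof}
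The function $u\mapsto\hat w(\sqrt{u/2})$, $u\ge0$, is constant near $0$. It therefore extends to a smooth function $\chi$ on $\R$ supported in $[-1,2-2\delta]$, for some $\delta\in(0,1)$. Put $\Xi(s)=\int e^{su}\chi(u/Q)du$. For $s=\eta+iy$ with $\eta>0$, integration by parts gives
\[
 |\Xi(s)|\le C(j)\,Qe^{(2-2\delta)Q\eta}(1+Q|y|)^{-j},\qquad j=0,1,\ldots .
\]
By Fourier inversion, $\chi(u/Q)=(2\pi)^{-1}\int e^{-su}\Xi(s)dy$. At $u=|\bm\xi|^2/2$, the left side is the Fourier transform of $W_\Omega$, and $e^{-su}$ is that of $(2\pi s)^{-1}e^{-|\bt|^2/(2s)}$. Fubini's theorem now yields
\[
 \int FW_\Omega=\frac1{4\pi^2}\int\frac{H(s)\Xi(s)}{s}\,dy .
\]
By \eqref{blaschke}, there is a constant $y_0>0$ such that $|B(s)|\le e^{-(2-\delta)Q\eta}$ when $\eta\le y_0$ and $|y|\le y_0$. For other $y$ we use $|B(s)|\le1$. Take $\eta=N'(\log K)/Q$, and split the integral at $|y|=y_0$. For $j\ge2$ and $K$ large, this gives
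\[
 \Big|\int FW_\Omega\Big|\le\frac{C(j)}{\eta}\big\{K^{-\delta N'}+K^{2N'}e^{-K}+K^{2N'}Q^{1-j}\big\}.
\]
Choose first $N'$ and then $j$ large.
\end{proof}

Let $\omega(\Lambda,\gamma)$ be the supremum of $|g_1(0)-g_2(0)|$ over all $(f_1,g_1),(f_2,g_2)\in\cF\times\cG$ with $\max_k|\Gamma_{f_1,g_1}(\lambda_k)-\Gamma_{f_2,g_2}(\lambda_k)|\le\gamma$.

\begin{lem}\label{lem5}
Assume C1 and C2. There is $A_0>0$, depending only on $c_1,\bar\lambda,p$ and $\sigma_u$, with the following property. Let $\gamma=0$, or let the grid be separated and $\gamma=e^{-A_0K}$. Then, uniformly as $K\to\infty$,
\[
 \omega(\Lambda,\gamma)=O(K^{-\min(\beta,\alpha+1)/2}).
\]
If $\alpha>\beta-1$, then $\omega(\Lambda,\gamma)\le(2+o(1))C_\beta L(4P)^{-\beta/2}$.
\end{lem}

\begin{proof}
\emph{Step 1: reduction to Lemma~\ref{lem4}.} Fix $\kappa>0$ with $2\kappa\le1/\{(1+\bar\lambda)\sigma_u^2\}$. Put $1/v_k=1/s_k+p-\kappa$, so that $Q=P-K\kappa$, and let $\Omega=2\sqrt Q$. For two models as in the definition of $\omega$, set
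\[
 \tilde f_i(t)=f_i(t)e^{(p-\kappa)t^2/2},\qquad
 F(t_1,t_2)=\{g_1(t_1)-g_2(t_2)\}\tilde f_1(t_1)\tilde f_2(t_2).
\]
Since $|g_i(t)|\le C(1+|t|^\beta)$, condition C2(b) with $\kappa/2$ gives $\|F\|_1\le C$. So $H$ is analytic and bounded by $C$ on $\re s>0$. Also
\[
 H(v_k)=\{\Gamma_{f_1,g_1}(\lambda_k)-\Gamma_{f_2,g_2}(\lambda_k)\}\prod_{i=1}^2\int f_i(t)e^{-t^2/(2s_k)}dt,
\]
whence $|H(v_k)|\le\gamma$.

Let $B_k$ be $B$ with its $k$th factor removed, and put $J(s)=\sum_kH(v_k)B_k(s)/B_k(v_k)$. If $\gamma=0$, then $J=0$. On a separated grid,
\[
 \frac{|v_j-v_k|}{v_j+v_k}=\frac{|1/s_j-1/s_k|}{1/v_j+1/v_k}\ge\frac{c|j-k|}K
\]
with $c$ independent of $\kappa$. Hence $|B_k(v_k)|\ge(c/K)^{K-1}(k-1)!(K-k)!\ge e^{-A_1K}$, with $A_1$ independent of $\kappa$. Taking $A_0=A_1+2$ gives $|J|\le e^{-K}$ on $\re s>0$. In both cases $H-J$ is bounded and vanishes at every $v_k$, so repeated use of the Schwarz lemma gives $|H-J|\le C|B|$. By Lemma~\ref{lem4}, $\int FW_\Omega=O(K^{-N})$ for all $N$ and all $w\in\cW$.

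\emph{Step 2: local expansion.} Let $\Delta=g_1(0)-g_2(0)$, $a_0=f_1(0)f_2(0)\ge A^{-2}$ and $\alpha'=\min(\alpha,1)$. Let $R_i$ be $g_i$ minus its Taylor polynomial of degree $r$ at $0$, so that $|R_i(t)|\le L|t|^\beta$. By C2(a), on the unit disc $\tilde f_1(t_1)\tilde f_2(t_2)$ equals a polynomial with constant term $a_0$ plus $O(|\bt|^\alpha)$. Multiplying out, we get for $|\bt|\le1$
\begin{align*}
 F(\bt)={}&a_0\Delta+\Pi(\bt)+a_0\{R_1(t_1)-R_2(t_2)\}\\
 &+O\big(|\Delta||\bt|^{\alpha'}+|\bt|^{1+\alpha}+|\bt|^{\beta+\alpha'}\big),
\end{align*}
where $\Pi$ is a polynomial of bounded degree with bounded coefficients and $\Pi(\bm0)=0$. Outside the disc, $|W_\Omega(\bt)|\le C(N)\Omega^{2-N}|\bt|^{-N}$ for every $N$. So $F$ and the explicit terms contribute less than any power of $1/\Omega$ there.

Let $R_K$ be the even part of $y\mapsto\Omega^\beta(R_1-R_2)(y/\Omega)$. Then $[R_K]_\beta\le2L$, $|R_K(y)|\le2L|y|^\beta$ and $|R_K'(y)|\le2L|y|^{\beta-1}$. Integrating the expansion against $W_\Omega$ and using Step 1, we find for each $w\in\cW$ that
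\begin{equation}\label{key}
 \{1+O(\Omega^{-\alpha'})\}\,\Omega^\beta\Delta+\int wR_K=O(\Omega^{\beta-1-\alpha}+\Omega^{-\alpha'}).
\end{equation}
The integral is bounded, which proves the first assertion.

\emph{Step 3: the constant.} Let $\alpha>\beta-1$, and take any sequence of grids and pairs of models with $K\to\infty$. Along a subsequence, $\Omega^\beta\Delta\to d$, and by the Arzel\`a--Ascoli theorem $R_K\to R$ locally uniformly. The limit is even and satisfies $|R(y)|\le2L|y|^\beta$. By \eqref{key} and dominated convergence,
\[
 d+\int wR=0\qquad\text{for all }w\in\cW .
\]
Taking differences of kernels in $\cW$, and using that $R$ is even, we see that $\hat R$ vanishes on $(-1,1)\setminus\{0\}$.

Fix $w\in\cW$. Then $w*R$ has spectrum in $\{0\}$ and is $O(1+|y|^\beta)$, so it is a polynomial of degree at most $r$. The continuous function $\psi=R-w*R$ has no spectrum in $(-1,1)$, and $\psi(0)=d$. It is bounded, by \eqref{taylor} applied to $R_K$. If $m$ is a $C_c^\infty$ probability density, then $(m*R)^{(r)}$ is the pointwise limit of $m*R_K^{(r)}$, so $[m*\psi]_\beta=[m*R]_\beta\le2L$. Hence $|m*\psi(0)|\le2LC_\beta$. Letting $m$ shrink to a point gives $|d|\le2LC_\beta$.

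We have shown that $\omega(\Lambda,\gamma)\le(2+o(1))C_\beta L\{4(P-K\kappa)\}^{-\beta/2}$. Since $\kappa$ is arbitrarily small, the lemma follows.
\end{proof}

The last two lemmas deal with sampling error.

\begin{lem}\label{lem6}
Under C1--C3, for $n$ large and uniformly over $\lambda\in[0,\bar\lambda]$ and all models,
\[
 \Pr\big\{|\hat g_n(\lambda)-\Gamma_{f,g}(\lambda)|>Ch\big\}\le C/(nh^3).
\]
\end{lem}

\begin{proof}
Let $s=(1+\lambda)\sigma_u^2$, $D=f*\phi_s$ and $N=(gf)*\phi_s$. Then
\[
 h^{-j}E\tilde S_j=\int y^j\phi_1(y)D(hy)dy,\qquad h^{-j}E\tilde T_j=\int y^j\phi_1(y)N(hy)dy .
\]
The functions $D,N$ and their first derivatives are bounded by $C(1+|z|^\beta)$. Hence the mean of $(\tilde S_0,\tilde S_1/h,\tilde S_2/h^2,\tilde T_0,\tilde T_1/h)$ is $(D(0),0,D(0),N(0),0)+O(h)$. By Jensen's inequality, the variance of a coordinate with index $j$ is at most
\[
 \frac1{nh}\int y^{2j}\phi_1(y)^2\,\big[\{(1+g^2+\tau^2)f\}*\phi_s\big](hy)\,dy\le\frac C{nh}.
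\]
By Chebyshev's inequality, all five coordinates are within $h$ of their means, except on an event of probability at most $C/(nh^3)$. Since $D(0)\ge c$ by C2(a), the claim follows from \eqref{EX}.
\end{proof}

Let $u_k=h^2+\lambda_k\sigma_u^2$, and let $\cV$ be the $2K$-dimensional space spanned by the functions $\phi_{u_k}(z)$ and $z\phi_{u_k}(z)$.

\begin{lem}\label{lem7}
Let $X$ have density $f_0$, and let $0<h\le1$. There is a constant $A_2>1$, depending only on $f_0,\bar\lambda$ and $\sigma_u$, such that $\|\varphi\|_\infty^2\le A_2^Kh^{-3}E\varphi(Z)^2$ for all $\varphi\in\cV$.
\end{lem}

\begin{proof}
Put $\mu_k=1/u_k\in[\mu,h^{-2}]$, where $\mu=1/(1+\bar\lambda\sigma_u^2)$. Let $q$ be a real linear combination of the functions $e^{-\mu_ky}$. For $b\ge-\mu/2$, write $\|q\|_b^2=\int_0^\infty q(y)^2e^{-2by}dy$ and $\nu_k=\mu_k+b$. We use the M\"untz--Legendre functions $e_k$ \citep[see][]{bez1994}, whose Laplace transforms are
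\[
 \frac{\sqrt{2\nu_k}}{s+\nu_k}\prod_{j<k}\frac{s-\nu_j}{s+\nu_j}.
\]
They form an orthonormal basis, in $L_2(0,\infty)$, of the span of the $e^{-\nu_ky}$, and $e_k(0)=\sqrt{2\nu_k}$. Expand $q(y)e^{-by}$ in this basis and apply the Cauchy--Schwarz inequality at $y=0$. Since the span is translation invariant, we obtain
\begin{equation}\label{nik}
 q(y)^2e^{-2by}\le2\Big(\sum_k\nu_k\Big)\|q\|_b^2\le CKh^{-2}\|q\|_b^2,\qquad y\ge0 .
\end{equation}

Now take $b=1+\sigma_u^{-2}$. On the line $\re s=-b-\mu/2$, each factor $|s-\nu_j|/|s+\nu_j|$ is at most $3+4b/\mu$, and
\[
 \frac1{2\pi}\int\frac{2\nu_k}{|s+\nu_k|^2}\,|ds|=\frac{\nu_k}{\mu_k-\mu/2}\le C .
\]
By Plancherel's theorem, $e_k(y)e^{(b+\mu/2)y}$ has $L_2$ norm at most $C^K$. The same expansion then gives
\begin{equation}\label{shift}
 \|q\|_{-\mu/2}\le\sqrt K\,C^K\|q\|_b .
\end{equation}

Write $\varphi(z)=q_0(y)+zq_1(y)$ with $y=z^2/2$. Since $(z-t)^2\le2z^2+2t^2$, the density of $Z$ is at least $ce^{-z^2/\sigma_u^2}$. This weight is even, so
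\[
 E\varphi(Z)^2\ge c\int(q_0^2+z^2q_1^2)e^{-z^2/\sigma_u^2}dz
 \ge c\int_0^\infty(q_0^2+q_1^2)\min(1,\sqrt y)\,e^{-2by}dy .
\]
By \eqref{nik}, an interval $[0,ch^2/K]$ with $c$ small carries at most half of $\|q_i\|_b^2$. Thus $E\varphi(Z)^2\ge chK^{-1/2}(\|q_0\|_b^2+\|q_1\|_b^2)$. On the other hand, \eqref{nik} with $-\mu/2$ in place of $b$ gives
\[
 \varphi(z)^2\le(1+2y)(q_0^2+q_1^2)\le Ce^{\mu y}(q_0^2+q_1^2)
 \le CKh^{-2}\big(\|q_0\|_{-\mu/2}^2+\|q_1\|_{-\mu/2}^2\big).
\]
Combining the last two bounds with \eqref{shift} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Take $g_*$ from Lemma~\ref{lem3} with $h=0$. In both models $(f_0,\pm g_*)$, all $K$ limits are zero. Hence $\cB(\Lambda)\ge g_*(0)$, and $\delta'$ is arbitrary. The midpoint rule with tolerance $0$ has error at most $\omega(\Lambda,0)/2$, so Lemma~\ref{lem5} gives the upper bound.
\end{proof}

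\begin{proof}[Proof of Theorem~\ref{thm2}]
Choose $c_0>0$ with $c_0A_0<a$ and $c_0\log A_2<1-3a$. Note that $K\to\infty$ and $K\le c_0\log n$ force $n\to\infty$.

For the upper bound, use the midpoint rule with $\gamma=e^{-A_0K}/2$. By the choice of $c_0$, $h=o(\gamma)$. By Lemma~\ref{lem6}, the true model belongs to the collection in step (1) of the rule, except with probability $O(Kn^{3a-1})$. When it does, the error is at most $\omega(\Lambda,2\gamma)/2$. Otherwise the error is at most $2M$. Since $Kn^{3a-1}=o(K^{-\beta/2})$, Lemma~\ref{lem5} gives the result.

For the lower bound, take $g_*$ from Lemma~\ref{lem3} with the actual bandwidth $h$. Consider the two models $(f_0,\pm g_*)$, with $\vep\sim N(0,\tau^2)$ independent of $(X,U)$. We have $E[\phi_{u_k}(Z)|X]=\phi_{s_k+h^2}(X)$, and $E[Z\phi_{u_k}(Z)|X]$ is an odd function of $X$. Lemma~\ref{lem3} therefore gives
\begin{equation}\label{orth}
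 E[g_*(X)\varphi(Z)]=0\qquad\text{for all }\varphi\in\cV .
\end{equation}
Let $\Phi$ be a column vector listing a basis of $\cV$ with $E\Phi(Z)\Phi(Z)^T=I_{2K}$. Put
\[
 \hat\Sigma=\frac1n\sum_i\Phi(Z_i)\Phi(Z_i)^T,\quad
 m=\frac1{\sqrt n}\sum_ig_*(X_i)\Phi(Z_i),\quad
 S=\frac1{\sqrt n}\sum_iY_i\Phi(Z_i).
\]
By \eqref{EX} and \eqref{Tsum}, every rule allowed in the theorem is a function of $(Z_1,\ldots,Z_n,S)$.

Lemma~\ref{lem7} gives $|\Phi(z)|^2\le A_2^Kh^{-3}$ for all $z$. Hence, in the Frobenius norm,
\[
 E\|\hat\Sigma-I_{2K}\|^2\le\frac{E|\Phi(Z)|^4}n\le\frac{2KA_2^K}{nh^3}\to0 .
\]
So the least eigenvalue of $\hat\Sigma$ exceeds $1/2$ with probability tending to one. By \eqref{orth},
\[
 E|m|^2\le2K\|g_*\|_\infty^2=O(K^{1-\beta})\to0 .
\]
The pairs $(X_i,Z_i)$ have the same law in both models. Given these pairs, $S$ is $N(\pm m,\tau^2\hat\Sigma)$. When $\hat\Sigma$ is invertible, Pinsker's inequality bounds the total variation distance between these normal laws by $|\hat\Sigma^{-1/2}m|/\tau$. Therefore the total variation distance between the two laws of $(Z_1,\ldots,Z_n,S)$ is at most $o(1)+\sqrt2\,E|m|/\tau=o(1)$.

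Finally, $|\cT-g_*(0)|+|\cT+g_*(0)|\ge2g_*(0)$. Integrating this against the minimum of the two laws shows that one of the two risks is at least $(1-o(1))g_*(0)$. Since $\delta'$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Adding levels cannot increase $\cR_n$, and $P\asymp K$. For (i), enlarge the grid to a fixed size at which the factor $1-o(1)$ in Theorem~\ref{thm2} exceeds $1/2$. For (ii), enlarge it, if necessary, to $\lceil\sqrt{\log n}\,\rceil$ levels. Part (iii) is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Apply Lemma~\ref{lem2} with $1/v_k=p+1/s_k$, $\delta=1$ and any admissible $\psi$ with $\psi(0)=1$. Divide the resulting function by its value at $0$. This gives an even $\rho$ with $\rho(0)=1$, $\int\rho\phi_{v_k}=0$ and $\|\rho^{(j)}\|_\infty\le C(j)\Omega^j$, where $\Omega\asymp\sqrt K$. Define
\[
 \theta=c\,\Omega^{-\alpha-1},\qquad
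 \zeta(t)=\theta\,\frac{\rho(t)-1}{t}=\theta\int_0^1\rho'(yt)\,dy .
\]
The function $\zeta$ is odd, and $\|\zeta^{(j)}\|_\infty\le C(j)\theta\Omega^{j+1}$. Interpolating between two consecutive derivatives gives $[\zeta]_\alpha\le C\theta\Omega^{\alpha+1}$. So $f=\phi_{1/p}(1+\zeta)$ belongs to $\cF$ if $c$ is small enough. The even part of $(\theta+t)(1+\zeta(t))$ is $\theta+t\zeta(t)=\theta\rho(t)$. Hence
\[
 \int(\theta+t)f(t)\phi_{s_k}(t)dt=\theta\int\rho(t)\phi_{1/p}(t)\phi_{s_k}(t)dt=0,
\]
which proves the first assertion.

Both lines belong to $\cG$ for $K$ large, so $\cB(\Lambda)\ge M\theta$. The class $\cF$ satisfies C2 with $f_0=\phi_{1/p}$. Thus Lemma~\ref{lem3} gives $\cB(\Lambda)\ge cK^{-\beta/2}$ as well. The matching upper bound follows from $\cB(\Lambda)\le\omega(\Lambda,0)/2$ and the first assertion of Lemma~\ref{lem5}.
\end{proof}

\begin{thebibliography}{14}

\bibitem[Aceska et~al.(2019)]{aceska2019}
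Aceska, R., Arsie, A., Karki, R., 2019. On near-optimal time samplings for initial data best approximation. Le Matematiche 74, 173--190.

\bibitem[Borwein et~al.(1994)]{bez1994}
Borwein, P., Erd\'elyi, T., Zhang, J., 1994. M\"untz systems and orthogonal M\"untz--Legendre polynomials. Transactions of the American Mathematical Society 342, 523--542.

\bibitem[Carroll et~al.(1996)]{carroll1996}
Carroll, R.J., K\"uchenhoff, H., Lombard, F., Stefanski, L.A., 1996. Asymptotics for the SIMEX estimator in nonlinear measurement error models. Journal of the American Statistical Association 91, 242--250.

\bibitem[Carroll et~al.(1999)]{car1999}
Carroll, R.J., Maca, J.D., Ruppert, D., 1999. Nonparametric regression in the presence of measurement error. Biometrika 86, 541--554.

\bibitem[Cook and Stefanski(1994)]{cook1994}
Cook, J.R., Stefanski, L.A., 1994. Simulation-extrapolation estimation in parametric measurement error models. Journal of the American Statistical Association 89, 1314--1328.

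\bibitem[Delaigle et~al.(2009)]{delaigle2009}
Delaigle, A., Fan, J., Carroll, R.J., 2009. A design-adaptive local polynomial estimator for the errors-in-variables problem. Journal of the American Statistical Association 104, 348--359.

\bibitem[DeVore and Zuazua(2014)]{devore2014}
DeVore, R., Zuazua, E., 2014. Recovery of an initial temperature from discrete sampling. Mathematical Models and Methods in Applied Sciences 24, 2487--2501.

\bibitem[Fan and Truong(1993)]{fan1993}
Fan, J., Truong, Y.K., 1993. Nonparametric regression with errors in variables. Annals of Statistics 21, 1900--1925.

\bibitem[H\"ormander(1954)]{horm1954}
H\"ormander, L., 1954. A new proof and a generalization of an inequality of Bohr. Mathematica Scandinavica 2, 33--45.

\bibitem[Micchelli and Rivlin(1977)]{mic1977}
Micchelli, C.A., Rivlin, T.J., 1977. A survey of optimal recovery. In: Optimal Estimation in Approximation Theory. Plenum, New York, pp. 1--54.

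\bibitem[Newman(1974)]{newman1974}
Newman, D.J., 1974. A general M\"untz--Jackson theorem. American Journal of Mathematics 96, 340--345.

\bibitem[Song et~al.(2021)]{song2021}
Song, W., Ayub, K., Shi, J., 2021. Extrapolation estimation for nonparametric regression with measurement error. arXiv:2107.12586.

\bibitem[Staudenmayer and Ruppert(2004)]{stauden2004}
Staudenmayer, J., Ruppert, D., 2004. Local polynomial regression and simulation--extrapolation. Journal of the Royal Statistical Society, Series B 66, 17--30.

\bibitem[Stefanski and Cook(1995)]{stefan1995}
Stefanski, L.A., Cook, J.R., 1995. Simulation-extrapolation: the measurement error jackknife. Journal of the American Statistical Association 90, 1247--1256.

\end{thebibliography}

\end{document}
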